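# The minimal signal strength for forward variable selection in ultra-high dimensional quantile regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the order of the signal strength that forward selection with the check loss requires. Let $m$ of the $p$ covariates be relevant. Under sparse eigenvalue conditions, the three procedures of Honda and Lin (2023) collect all relevant covariates in $O(m)$ steps once the smallest coefficient exceeds a multiple of $\{(m+\log p)/n\}^{1/2}$. A stopping threshold of order $(|S|+\log p)/n$ ends them exactly at that step, and thresholding the final fit gives the true model. Lower bounds show that neither term can be removed from the signal condition, and that the model size cannot be removed from the stopping rule. Under the assumptions of Honda and Lin, with score bound $\kappa$, the required sample size falls from $\kappa^{-8}\log p$ to $\kappa^{-2}\log p+\kappa^{-4}\log n$.

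**Keywords** Forward procedure · Check function · Screening consistency · Minimal signal · Stopping rule

## 1 Introduction

Let $(Y_i,X_i)$, $i=1,\dots,n$, be independent copies of $(Y,X)$, where
$$Y=X^T\beta^*+\epsilon,\qquad \Pr(\epsilon\le0\mid X)=\tau. \tag{1}$$
Here $\tau\in(0,1)$ is fixed, $X\in\mathbb R^p$ has first coordinate $1$, and $\log p$ may grow like a power of $n$. Put
$$\mathcal M=\{1\}\cup\{j:\beta_j^*\ne0\},\qquad m=|\mathcal M|\ge2,\qquad b=\min_{j\in\mathcal M\setminus\{1\}}|\beta_j^*|.$$

Honda and Lin (2023) introduced three forward procedures for (1), called FR, SC and gSC. They proved screening consistency and the validity of a stopping rule. Their conditions involve a lower bound $\kappa$ for the largest population score at an underfitted model, and the excess loss $\Delta$ of the intercept-only model. Together, their conditions (18) and (23) require $n\gtrsim\Delta^2\kappa^{-8}\log(p\vee n)$. We know of no later improvement. Kong et al. (2019) studied a different forward procedure for quantile regression.

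More is known for least squares, starting from Wang (2009). Under sparse eigenvalue conditions, Zhang (2011) and Kozbur (2017) showed that $O(m)$ greedy steps give estimation error $O\{(m\log p/n)^{1/2}\}$. This implies screening consistency when $b^2\gtrsim m\log p/n$. Ing and Lai (2011) and Ing (2020) control the sample scores at the level $(\log p/n)^{1/2}$. They assume, however, that the coefficients from regressing any covariate on any small set of others have bounded $\ell_1$ norm. See also Somani et al. (2018) on support recovery. Methods that can discard covariates reach $b^2\gtrsim\log p/n$ under their own conditions; for quantile regression, Tan et al. (2022) achieve this by smoothing the loss and reweighting an $\ell_1$ penalty.

We leave the selection steps of Honda and Lin unchanged and prove that
$$b^2\gtrsim(m+\log p)/n \tag{2}$$
suffices. The main assumptions are a sub-Gaussian design with bounded sparse eigenvalues and a slope vector of bounded norm. There is no irrepresentability or $\ell_1$ condition. We are not aware of an earlier guarantee of this order for purely forward selection under eigenvalue conditions alone, even for least squares.

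The order in (2) is sharp. Every screening method needs the term $\log p$, and the three procedures need the term $m$, however they are stopped. In particular, they are rate optimal among all methods when $m=O(\log p)$.

In our main setting $\kappa\asymp b$. The table compares orders of magnitude when $\Delta\asymp1$ and $p\ge n$.

| | Sample size | Steps | $n\times$ threshold at size $k$ |
|---|---|---|---|
| Honda and Lin (2023) | $\kappa^{-8}\log p$ | $\kappa^{-2}$ | $k\log p$ |
| Theorem 3, under their assumptions | $\kappa^{-2}\log p+\kappa^{-4}\log n$ | $\kappa^{-2}$ | $k\log n+\log p$ |
| Theorem 1 | $\kappa^{-2}(m+\log p)$ | $m$ | $k+\log p$ |

Honda and Lin stressed that the analysis must be uniform over the random selected sets. We lower the price of this uniformity in two stages. First, the sample path stays in a deterministic tree with $\exp\{O(m\log m)\}$ nodes, whatever $p$ is. Second, the efficient scores at these nodes have dimension-free metric entropy, which removes the factor $\log m$. Two ingredients come from earlier work. The comparison of a sample path with a weakly greedy population path is taken from Ing and Lai (2011). Our bound on the depth of the tree adapts the doubling argument of Zhang (2011).

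Section 2 gives the procedures, assumptions and results. Section 3 states the lemmas and proves the theorems, and Section 4 concludes. The lemmas are proved in the Appendix.

## 2 Forward selection procedures

### 2.1 Notation

Let $\psi_\tau(t)=\tau-I(t\le0)$ and $\rho_\tau(t)=t\psi_\tau(t)$. Define
$$L_n(\beta)=\frac1n\sum_{i=1}^n\{\rho_\tau(Y_i-X_i^T\beta)-\rho_\tau(\epsilon_i)\},\qquad L(\beta)=\mathrm E L_n(\beta).$$
The subtracted term cancels in everything that is computed, and it makes moment conditions on $\epsilon$ unnecessary. We have $L\ge L(\beta^*)=0$.

Write $\mathbb R^T$ for the vectors in $\mathbb R^p$ supported on $T$, $P_T$ for the projection onto $\mathbb R^T$, and $e_j$ for the $j$th unit vector. A vector is $k$-sparse if it has at most $k$ nonzero entries. The Euclidean and sub-Gaussian norms are $\|\cdot\|$ and $\|\cdot\|_{\psi_2}$.

Every model $S$ contains $1$. Let $\beta_S^*$ and $\hat\beta_S$ minimize $L$ and $L_n$ over $\mathbb R^S$. The population score and its size are
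$$g(S)=-\mathrm E\{X\psi_\tau(Y-X^T\beta_S^*)\},\qquad\gamma(S)=\|g(S)\|_\infty .$$
Then $P_Sg(S)=0$. If $\mathcal M\subset S$, then $\beta_S^*=\beta^*$ and $g(S)=0$. We set $\Delta=L(\beta^*_{\{1\}})$.

The letters $c,C,C_1,\dots$ denote positive constants that depend only on $\tau$ and on the quantities $A$ and $\underline f$ below. The values of $c$ and $C$ may change between occurrences.

### 2.2 Procedures and stopping rule

For $j\notin S$, define the full gain and the conditional gain by
$$F_j(S)=L_n(\hat\beta_S)-L_n(\hat\beta_{S\cup\{j\}}),\qquad G_j(S)=L_n(\hat\beta_S)-\min_hL_n(\hat\beta_S+he_j).$$

The procedure gSC($m_0$) starts from $S_0=\{1\}$. At step $k$ it lists the $m_0$ indices with the largest $G_j(S_{k-1})$. It takes $j_k$ to be the listed index with the largest $F_j(S_{k-1})$, and sets $S_k=S_{k-1}\cup\{j_k\}$. SC is the case $m_0=1$, and FR lists all indices. Ties and non-unique minimizers are resolved arbitrarily. Since $F_j\ge G_j$, all these procedures satisfy
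$$F_{j_k}(S_{k-1})\ge\max_{j\notin S_{k-1}}G_j(S_{k-1}). \tag{3}$$

Given $\xi>0$ and an increasing function $d$, we stop at
$$\hat k=\min\{k:F_{j_{k+1}}(S_k)\le\xi\, d(|S_k|)/n\}. \tag{4}$$
The output is $\hat{\mathcal M}=S_{\hat k}$ and $\hat\beta=\hat\beta_{\hat{\mathcal M}}$. Honda and Lin use $d(k)=k\log(p\vee n)$. The ideal stopping time is $k^*=\min\{k:\mathcal M\subset S_k\}$.

### 2.3 Assumptions

Let $A\ge1$ be a constant. The integer $K_n\le p$ only fixes the range of the assumptions. The procedures do not use it.

**Assumption X.** For every $K_n$-sparse $v$, $\mathrm E(X^Tv)^2\ge\|v\|^2/A$ and $\|X^Tv\|_{\psi_2}\le A\|v\|$.

**Assumption B.** $\sum_{j\ge2}\beta_j^{*2}\le A^2$.

**Assumption E.**

1. Given $X$, the error has a density with $\underline f(|t|)\le f(t\mid X)\le A$, where $\underline f$ is a fixed positive nonincreasing function.
2. $|f(t\mid X)-f(t'\mid X)|\le A|t-t'|$ for all $t,t'$.

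Assumption E allows, for example, Cauchy errors whose scale is any function of $X$ bounded away from zero and infinity.

The next assumption is used only in Theorem 3. It follows from Assumptions B(1), X(1), FY(1)(2) and LB of Honda and Lin. Here $X_S$ is the subvector of $X$ indexed by $S$.

**Assumption HL.**

1. $\|X\|_\infty\le A$, and the eigenvalues of $\mathrm E(X_SX_S^T)$ lie in $[1/A,A]$ for $|S|\le K_n$.
2. For $|S|<K_n$ and $j\notin S$, the density of $Y$ given $X_{S\cup\{j\}}$ lies in $[1/A,A]$ at all points within $1/A$ of $X^T\beta_S^*$.
3. There is $\kappa\in(0,1]$ such that $\gamma(S)\ge\kappa$ whenever $|S|<K_n$ and $\mathcal M\not\subset S$.

### 2.4 Theoretical results

The main result covers screening, stopping and exact selection.

**Theorem 1.** *Let Assumptions X, B and E hold, and take $d(k)=k+\log p$. There is a constant $D$ such that, if*
$$\xi\ge D,\qquad K_n\ge Dm\log^3(em),\qquad nb^2\ge D\xi\,d(m), \tag{5}$$
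*then with probability at least $1-D/p$ the following hold for FR, SC and every gSC($m_0$).*

*(i) $\hat k=k^*\le Dm$.*

*(ii) $\|\hat\beta-\beta^*\|_\infty^2\le D\,d(m)/n$ and $\|\hat\beta-\beta^*\|^2\le D\{m\log(em)+\log p\}/n$.*

*(iii) $\{1\}\cup\{j:\hat\beta_j^2>\xi\,d(|\hat{\mathcal M}|)/n\}=\mathcal M$.*

*Without Assumption E(2), the same statement holds with $d(k)=k\log(ek)+\log p$, and then $K_n\ge Dm$ suffices.*

Neither $m$ nor $b$ has to be known. A slowly diverging $\xi$, such as $\log\log n$, also avoids knowledge of $D$. The next theorem shows that the rates are sharp.

**Theorem 2.** *(i) Let $m\le p/2$, $mb^2\le1/4$ and $nb^2\le(\log p)/8$. Consider any rule that selects at most $\sqrt p$ indices. There is a model with these values of $m$ and $b$, independent standard normal covariates and normal errors, in which the rule covers $\mathcal M$ with probability at most $2p^{-1/8}$.*

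*(ii) Let the integers $p,q,K$ depend on $n$, with*
$$p\ge n,\qquad\log p=o(q),\qquad K\ge4q,\qquad(q^2+K\log p)^6=o(n).$$
*There are Gaussian models satisfying Assumptions X, B and E with $K_n=p$, and having $m=2q+2$ and $b^2\ge cm/n$, in which $\Pr(k^*\le K)\to0$ for FR, SC and every gSC($m_0$).*

*(iii) For the same $p,q$ and any fixed $B$, there are such models with $m=2q+1$ and $b^2\ge Bm/n$ in which, for each procedure, $\Pr\{F_{j_{k^*+1}}(S_{k^*})\ge cm/n\}\to1$.*

Part (i) is a standard bound, included for completeness. Part (ii) does not involve the stopping rule, and $K$ may exceed $m$ by a power of $n$. An example is $p=n^2$, $q\approx n^{1/13}$ and $K\approx n^{1/7}$. Part (iii) bears on Remark 2 of Honda and Lin. A threshold that stops at $k^*$ must grow linearly with the model size, but by Theorem 1 the size need only be added to $\log p$.

The last theorem uses Assumption HL alone.

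**Theorem 3.** *Let Assumption HL hold, take $d(k)=k\log n+\log p$, and put $R=(1+\Delta)/\kappa^2$. There is a constant $D$ such that, if*
$$\xi\ge D,\qquad K_n\ge DR,\qquad n\ge D\xi R(R\log n+\log p), \tag{6}$$
*then $\hat k=k^*\le DR$ for all the procedures, with probability at least $1-D/p$.*

When $\Delta$ is bounded away from zero, $K_n\ge DR$ is condition (23) of Honda and Lin up to a constant. Suppose that $\Delta\asymp1$, $\log p\asymp n^{\gamma_1}$ and $\kappa\asymp n^{-\gamma_2}$. Apart from boundary cases, their conditions read $\gamma_1+8\gamma_2<1$. Condition (6) reads $\gamma_1+2\gamma_2<1$ and $4\gamma_2<1$.

## 3 Proofs

### 3.1 Technical lemmas

The procedures are invariant under shifts of $Y$, so we assume $\beta_1^*=0$. Write $\mathbb D_n\phi=n^{-1}\sum_i\phi(Y_i,X_i)-\mathrm E\phi$, and put
$$Z=L_n-L,\qquad\zeta(\beta)=-\mathbb D_n\{X\psi_\tau(Y-X^T\beta)\},\qquad H(\beta)=\mathrm E\{f(X^T(\beta-\beta^*)\mid X)XX^T\}.$$
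Under Assumptions X and E(1), $g(S)=\nabla L(\beta_S^*)$, and Fubini's theorem gives
$$\nabla L(\beta+\delta)-\nabla L(\beta)=\int_0^1H(\beta+t\delta)\delta\,dt. \tag{7}$$

**Lemma 1.** *Under Assumptions X, B and E(1), there are constants $r_0\ge A$ and $0<\mu\le1\le\nu$ with the following properties. If $|S|\le K_n-m$, then $\|\beta_S^*\|\le r_0$ and $\gamma(S)\le\nu$. If $v$ and $\beta-\beta^*$ are $K_n$-sparse and $\|\beta\|\le3r_0$, then*
$$\mu\|v\|^2\le v^TH(\beta)v\le\nu\|v\|^2.$$
*Under E(2), also $|v^T\{H(\beta+\delta)-H(\beta)\}v|\le C\|\delta\|\|v\|^2$ for all $\beta$ and all $K_n$-sparse $v,\delta$.*

The next lemma is deterministic. It turns quadratic bounds on $L_n$ into bounds on the gains.

**Lemma 2.** *Let $0<\mu\le1\le\nu$, $C_0=8\nu/\mu$, $j\notin S$, $\beta_0\in\mathbb R^S$, $a\in\mathbb R$, $\omega>0$ and $r'\ge\max\{r,|a|/(2\nu)\}$. Suppose that*
$$\frac\mu4\|\delta\|^2-\omega^2\le L_n(\beta_0+\delta)-L_n(\beta_0)-a\delta_j\le\nu\|\delta\|^2+\omega^2 \tag{8}$$
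*for all $\delta\in\mathbb R^{S\cup\{j\}}$ with $\|P_S\delta\|\le r$ and $|\delta_j|\le r'$.*

*(i) If $r\ge C_0\omega$, then $\|\hat\beta_S-\beta_0\|\le C_0\omega$, $L_n(\hat\beta_S)\ge L_n(\beta_0)-\omega^2$, and $G_j(S)\ge a^2/(4\nu)-C_0\omega^2$.*

*(ii) If $r\ge C_0(|a|+\omega)$, then $F_j(S)\le a^2/\mu+\omega^2$.*

With $\mu,\nu$ from Lemma 1, put $\theta=\min[1/(2C_0\nu),\{\mu/(64\nu)\}^{1/2}]$. If $\mathcal M\not\subset S$, call $S\cup\{j\}$ a *child* of $S$ when $|g_j(S)|\ge\theta\gamma(S)$. Models containing $\mathcal M$ have no children. Let $\mathcal T$ consist of $\{1\}$ and all its descendants. This family is not random.

**Lemma 3.** *Under Assumptions X, B and E(1), if $K_n\ge Cm$ with $C$ large enough, then*
$$\max_{S\in\mathcal T}|S|\le Cm,\qquad\log|\mathcal T|\le Cm\log(em),$$
*and $\gamma(S)\ge\mu b$ for every $S\in\mathcal T$ with $\mathcal M\not\subset S$.*

**Lemma 4.** *Fix $\beta_0$, a nonempty set $T$ with $|T|\le K_n$, $r>0$ and $x\ge|T|$. Assume either X, or HL(1) together with $|T|x\le n$. Each of the following holds with probability at least $1-Ce^{-x}$.*

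*(i) $|Z(\beta_0+\delta)-Z(\beta_0)|\le Cr\sqrt{x/n}$ for all $\delta\in\mathbb R^T$ with $\|\delta\|\le r$.*

*(ii) For a given constant $\mu>0$, $|Z(\beta_0+\delta)-Z(\beta_0)|\le\mu\|\delta\|^2/4+Cx/n$ for all $\delta\in\mathbb R^T$.*

*(iii) If X and E hold and $\sqrt{x/n}\le r\le1$, then $\|P_T\zeta(\beta_0)\|\le C\sqrt{x/n}$, and for all $\delta\in\mathbb R^T$ with $\|\delta\|\le r$,*
$$\Big|L_n(\beta_0+\delta)-L_n(\beta_0)-\{\nabla L(\beta_0)+\zeta(\beta_0)\}^T\delta-\tfrac12\delta^TH(\beta_0)\delta\Big|\le Cr^{12/5}.$$

For any index $j$ and $T=S\cup\{j\}$, let $w_{Sj}\in\mathbb R^T$ solve $P_TH(\beta_S^*)w_{Sj}=e_j$. The last two lemmas control the efficient scores $w_{Sj}^T\zeta(\beta_S^*)$. The count in Lemma 5 does not depend on $p$.

**Lemma 5.** *Let Assumptions X, B and E hold. Fix $j$, $K\ge m$ and $\eta\in(0,1/2]$, and let $K_n\ge CK/\eta^2$ with $C$ large enough. The models of size at most $K$ can be split into at most $\exp\{CK\log^2(1/\eta)\}$ classes such that, within each class,*
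$$\|\beta_S^*-\beta_{S'}^*\|+\|w_{Sj}-w_{S'j}\|\le C\eta.$$

**Lemma 6.** *Let Assumptions X, B and E hold, let $n\ge m(m+\log p)$, and let $K_n\ge Cm\log^3(em)$ with $C$ large enough. With probability at least $1-C/p$,*
$$\max_{S\in\mathcal T}\max_{1\le j\le p}|w_{Sj}^T\zeta(\beta_S^*)|\le C\sqrt{(m+\log p)/n}.$$

### 3.2 Proofs of Theorems 1–3

Theorem 2 needs a separate construction and is proved last. In the first two proofs, $D$ is chosen after all other constants.

**Proof of Theorem 1.** Let $x=C_1\{m\log(em)+\log p\}$. By Lemma 3 we can take $C_1\ge1$ so that $p|\mathcal T|e^{-x}\le1/p$ and $x\ge|S|+1$ on $\mathcal T$. Put $\lambda^2=d(m)/n$ and $\bar\lambda^2=x/n$. Since $(m-1)b^2\le A^2$, condition (5) gives
$$\lambda^2\le\frac{b^2}{D^2}\le\frac{C}{D^2m},\qquad\lambda^2\le\bar\lambda^2\le C\lambda^2\log(em). \tag{9}$$
In particular, $\bar\lambda\le C/D$.

We show that, with probability at least $1-C/p$, the following hold for all $S\in\mathcal T$ and $j\notin S$, where $g_j=g_j(S)$:
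$$G_j(S)\ge\frac{g_j^2}{8\nu}-C\lambda^2,\qquad F_j(S)\le\frac{2g_j^2}\mu+C\lambda^2\ \ \text{if }|g_j|\le\frac1{2C_0}, \tag{10}$$
$$\|\hat\beta_S-\beta_S^*\|\le C\bar\lambda,\qquad\|\hat\beta_S-\beta_S^*\|_\infty\le C\lambda. \tag{11}$$

*Step 1: bounds at the level $\bar\lambda$.* Apply Lemma 4(ii) with $\beta_0=\beta_S^*$ and $T=S\cup\{j\}$, and take a union bound over $S$ and $j$. By Lemma 1, (8) holds with $a=g_j$, $\omega=C\bar\lambda$ and $r=r'=1$. Lemma 2 gives the first bound in (11), and
$$G_j(S)\ge\frac{g_j^2}{4\nu}-C\bar\lambda^2,\qquad F_j(S)\le\frac{g_j^2}\mu+C\bar\lambda^2\ \ \text{if }|g_j|\le\frac1{2C_0}. \tag{12}$$
If $d(k)=k\log(ek)+\log p$, then $\bar\lambda\le C\lambda$. In that case (10) and (11) follow without E(2), and Step 2 is not needed.

*Step 2: bounds at the level $\lambda$.* Now assume E(2). For a large enough $C_2$, (12) implies (10) whenever $|g_j|\ge C_2\bar\lambda$. Consider an index with $|g_j|<C_2\bar\lambda$.

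Write $T=S\cup\{j\}$, $H=H(\beta_S^*)$, $\zeta=\zeta(\beta_S^*)$ and $w=w_{Sj}$, and let
$$Q(\delta)=\{g(S)+\zeta\}^T\delta+\tfrac12\delta^TH\delta.$$
Let $r=C_3\bar\lambda$. We work on the event of Lemma 6, which applies by (9), and on the events of Lemma 4(iii) with radius $3r$ for all $S\in\mathcal T$ and all $j$.

The minimizer $\tilde\delta$ of $Q$ on $\mathbb R^S$ has entries $\tilde\delta_l=-w_{Sl}^T\zeta$ for $l\in S$. Hence
$$\|\tilde\delta\|\le\|P_S\zeta\|/\mu\le C\bar\lambda,\qquad\|\tilde\delta\|_\infty\le C\lambda.$$
We have $P_T\nabla Q(\tilde\delta)=ae_j$ for some $a$. Take the inner product with $w$ and use $w^TH\tilde\delta=\tilde\delta_j=0$. This gives $aw_j=w_jg_j+w^T\zeta$. As $w_j\ge1/\nu$,
$$|a-g_j|\le C\lambda. \tag{13}$$

Choose $C_3$ so that $r\ge\max(\bar\lambda,\|\tilde\delta\|,2C_0|a|)$. For $\delta\in\mathbb R^T$,
$$Q(\tilde\delta+\delta)-Q(\tilde\delta)=a\delta_j+\tfrac12\delta^TH\delta.$$
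By Lemma 4(iii), (8) therefore holds with $\beta_0=\beta_S^*+\tilde\delta$, $r'=r$ and $\omega^2=Cr^{12/5}$. For large $D$ we have $3r\le1$ and $2C_0\omega\le r$. Moreover, (9) gives
$$\omega^2\le C\lambda^2\log(em)\{\log(em)/m\}^{1/5}\le C\lambda^2.$$
Lemma 2 and (13) now yield (10).

The first assertion of Lemma 2(i) uses (8) only on $\mathbb R^S$, where the restriction on $g_j$ plays no role. It gives $\|\hat\beta_S-\beta_S^*-\tilde\delta\|\le C\lambda$, which completes (11).

*Step 3: the path stays in $\mathcal T$.* Suppose that $S=S_{k-1}\in\mathcal T$ and $\mathcal M\not\subset S$, and write $\gamma=\gamma(S)\ge\mu b$. By (9), the terms $C\lambda^2$ in (10) are less than $\gamma^2/(32\nu)$. So (3) and (10) give
$$F_{j_k}(S)>\frac{\gamma^2}{16\nu}\ge\frac{\mu^2b^2}{16\nu}. \tag{14}$$
If $|g_j|<\theta\gamma$, then $|g_j|\le1/(2C_0)$, and (10) gives $F_j(S)<\gamma^2/(16\nu)$. Thus $S_k$ is a child of $S$. By induction, $S_k\in\mathcal T$ for all $k\le k^*$, and Lemma 3 gives $k^*\le Cm$.

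*Step 4: stopping and thresholding.* On $\mathcal T$ we have $d(|S|)\le Cd(m)$. By (5) and (14), rule (4) does not stop before $k^*$. At $S=S_{k^*}$ we have $g(S)=0$ and $|S|\ge m$, so (10) gives $\max_jF_j(S)\le C\lambda^2\le\xi d(|S|)/n$. This proves (i), and (ii) follows from (11).

Finally, $t=\{\xi d(|\hat{\mathcal M}|)/n\}^{1/2}$ satisfies $\|\hat\beta-\beta^*\|_\infty<t<b/2$ for large $D$. This proves (iii). ∎

**Proof of Theorem 3.** Put
$$\mu=A^{-2},\qquad\nu=A^3,\qquad K=\lceil16\nu R\rceil+2,\qquad r'=\frac1{2A^2},\qquad r=\frac{r'}{\sqrt K}.$$
Let $|S|\le K$ and $j\notin S$. For $\delta$ in the range of (8), $|X^T\delta|\le1/A$. Knight's identity states that
$$\rho_\tau(u-v)-\rho_\tau(u)=-v\psi_\tau(u)+\int_0^v\{I(u\le s)-I(u\le0)\}\,ds. \tag{15}$$
With HL(1) and HL(2), it gives
$$\frac\mu2\|\delta\|^2\le L(\beta_S^*+\delta)-L(\beta_S^*)-g_j(S)\delta_j\le\frac\nu2\|\delta\|^2. \tag{16}$$
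Also $|g_j(S)|\le A=2\nu r'$.

Fix a constant $\theta'>0$ with $\theta'^2\le\mu/(16\nu)$ and $2C_0\theta'/\sqrt R\le r$. We use a new tree rooted at $\{1\}$. The children of an underfitted $S$ with $|S|<K$ are the sets $S\cup\{j\}$ with $|g_j(S)|>\theta'/\sqrt R$.

Since $|\psi_\tau|\le1$, HL(1) gives $\|P_Jg(S)\|^2\le A$ for $|J|<K_n$. Hence, for large $D$, each node has at most $AR/\theta'^2\le n$ children. There are thus at most $n^k$ nodes of size $k$.

At a node $S$ put $x_S=3d(|S|)$. By (6), $x_S/n\le C/(D^2R)$, and so $(K+1)x_S\le n$. Apply Lemma 4(ii) at $\beta_S^*$ on each $S\cup\{j\}$. Apply Lemma 4(i) at $\beta_S^*$ on $S$ with radius $\|\beta_S^*-\beta_{S_0}^*\|$. All these events hold together with probability at least $1-C/p$. By (16), (8) then holds with $\beta_0=\beta_S^*$, $a=g_j(S)$ and $\omega^2=Cx_S/n$.

At an underfitted node, (3) and Lemma 2(i) show that the selected gain is at least $\kappa^2/(8\nu)$. Since $1/R\le\kappa^2$, Lemma 2(ii) shows that every index with $|g_j(S)|\le\theta'/\sqrt R$ has a smaller gain. So the path stays in the tree until it covers $\mathcal M$ or reaches size $K$.

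By (16) and convexity, every node satisfies
$$\|\beta_S^*-\beta_{S_0}^*\|\le r+2\Delta/(\mu r)\le C\sqrt R\,(1+\Delta).$$
Lemmas 2(i) and 4(i) then give
$$L_n(\hat\beta_{S_0})-L_n(\hat\beta_S)\le L_n(\beta_{S_0}^*)-L_n(\beta_S^*)+\omega^2\le\Delta+\frac{C(1+\Delta)}D\le2(1+\Delta).$$
The path therefore makes at most $16\nu R<K-1$ steps in the tree, and so $k^*\le16\nu R$.

By (6), $\kappa^2/(8\nu)>\xi d(K)/n$, so the rule does not stop before $k^*$. At $S=S_{k^*}$, Lemma 2(ii) with $a=0$ gives $F_j(S)\le Cd(|S|)/n$ for all $j\notin S$. The rule stops there. ∎

**Proof of Theorem 2.** Throughout, $\epsilon$ is independent of $X$ and normal, with variance one and $\tau$th quantile zero.

*Part (i).* Under $P_0$, let $\beta_j^*=b$ for $2\le j<m$ and $\beta_j^*=0$ otherwise. Under $P_J$, $m\le J\le p$, also set $\beta_J^*=b$. Then
$$\mathrm E_0(dP_J/dP_0)^2=(1-2b^2)^{-n/2}\le e^{2nb^2}\le p^{1/4}.$$
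The average over $J$ of $P_0(J\text{ is selected})$ is at most $2p^{-1/2}$. By the Cauchy–Schwarz inequality, the average of $P_J(J\text{ is selected})$ is at most $\sqrt2\,p^{-1/8}$.

*Parts (ii) and (iii).* The design has $q$ blocks, and in each block the noise decides whether an irrelevant covariate enters. One further covariate is weakly correlated with every block, as in the worst-case design of Berk et al. (2013). The selection effects accumulate in its score.

*Step 1: the model.* Let $W\sim N(0,I_{p-1})$, and let the $j$th covariate be $\mathbf x_j^TW$ for $j\ge2$. Split $\mathbb R^{p-1}$ orthogonally into three-dimensional spaces $V_1,\dots,V_q$ and lines spanned by unit vectors $\mathbf z,\mathbf u_1,\mathbf u_2,\dots$. In $V_i$ choose $\mathbf a_i,\mathbf b_i,\mathbf d_i$ with Gram matrix
$$\begin{pmatrix}1&-0.9&-0.1\\-0.9&1&0.2\\-0.1&0.2&1\end{pmatrix},$$
which is positive definite with determinant $0.176$. Let $\mathbf c_i\in V_i$ be the unit vector orthogonal to $\mathbf a_i$ and $\mathbf b_i$ with $\mathbf c_i^T\mathbf d_i>0$.

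The vectors $\mathbf x_j$ are all the $\mathbf a_i,\mathbf b_i,\mathbf d_i,\mathbf u_l$, together with
$$\mathbf x_2=\mathbf z+q^{-1/2}\sum_i\mathbf c_i.$$
The eigenvalues of their Gram matrix lie between two positive absolute constants.

Let $f_0$ be the error density at zero, $\sigma^2=\tau(1-\tau)$, and $v(\beta)=(f_0\sqrt n/\sigma)\sum_{j\ge2}\beta_j\mathbf x_j$. For constants $\Theta\ge40$ and $\vartheta\in[0,1]$, define $\beta^*$ by $\beta_1^*=0$ and
$$v(\beta^*)=t\sum_i(\mathbf a_i+\mathbf b_i)+\vartheta\sqrt q\,\mathbf x_2,\qquad t=\Theta\sqrt q.$$
Then $\|\beta^*\|=O(q/\sqrt n)$, and Assumptions X, B and E hold for large $n$.

*Step 2: reduction to least squares.* Put
$$\hat\sigma^2=\frac1n\sum_{i=1}^n\psi_\tau(\epsilon_i)^2,\qquad\mathbf N=\frac1{\hat\sigma\sqrt n}\sum_{i=1}^nW_i\psi_\tau(\epsilon_i),\qquad\mathbf y=v(\beta^*)+\mathbf N.$$
Conditioning on the errors shows that $\mathbf N$ is exactly standard normal. Also $\hat\sigma=\sigma+O_p(n^{-1/2})$.

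Apply Lemma 4(iii) at $\beta^*$ to all $T$ of size $2K$, with $x=q^2+3K\log p$ and $r$ a large fixed multiple of $\sqrt{x/n}$. By assumption, $nr^{12/5}\to0$ and $x/\sqrt n\to0$. With $s_n=2nf_0/\sigma^2$, we obtain
$$s_nL_n(\beta)=\|\mathbf y-v(\beta)\|^2+\varphi(\beta_1)+o_p(1), \tag{17}$$
uniformly over $2K$-sparse $\beta-\beta^*$ of norm at most $r$. Here $\varphi$ is a random quadratic in the intercept alone.

The quadratic in (17) is uniformly strongly convex in $\sqrt n\beta$. Its minimizers over models of size at most $K+2$ lie within $O(\sqrt{x/n})$ of $\beta^*$, by the bounds on $\|\beta^*\|$ and $\|P_T\zeta(\beta^*)\|$. The same holds for its minimizers along coordinate lines through points at that distance. They are therefore well inside the range of (17). By convexity of $L_n$, the minima of the two sides agree up to $o_p(1)$, and so do the minimizers on the scale $\sqrt n\beta$.

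Let $\Pi_S$ project onto the orthogonal complement of the selected vectors. Uniformly over $|S|\le K+1$ and $j\notin S$, it follows that
$$\sqrt{s_nF_j(S)}=\frac{|\mathbf x_j^T\Pi_S\mathbf y|}{\|\Pi_S\mathbf x_j\|}+o_p(1),\qquad\sqrt{s_nG_j(S)}=\frac{|\mathbf x_j^T\Pi_S\mathbf y|}{\|\mathbf x_j\|}+o_p(1). \tag{18}$$
Call the two fractions the FR score and the SC score. The first is at least the second. If $\mathbf x_j$ is orthogonal to the selected vectors, then $\mathbf x_j^Tv(\hat\beta_S)=0$, and (17) gives the more precise statement
$$s_nF_j(S),\ s_nG_j(S)=(\mathbf x_j^T\mathbf y)^2/\|\mathbf x_j\|^2+o_p(1). \tag{19}$$

None of the procedures selects $j$ if another index has both a larger $F$ and a larger $G$. This is the only property of the procedures used in Step 3.

*Step 3: the blocks are completed one at a time.* The statements below hold with probability tending to one. We have $\|\mathbf N\|_\infty=o(\sqrt q)$ in any fixed orthonormal basis.

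Call a block *finished* if $\mathbf a_i$ and $\mathbf b_i$ are selected, and *open* if it is unfinished but has a selected member. While $\mathbf x_2$ is unselected, $\Pi_S$ acts on each block separately. The SC scores within a block, divided by $t$, are as follows up to $o(1)$.

| Selected in the block | $\mathbf a_i$ | $\mathbf b_i$ | $\mathbf d_i$ |
|---|---|---|---|
| none | 0.1 | 0.1 | 0.1 |
| $\mathbf a_i$ | – | 0.19 | 0.11 |
| $\mathbf b_i$ | 0.19 | – | 0.08 |
| $\mathbf d_i$ | 0.11 | 0.08 | – |
| $\mathbf d_i,\mathbf a_i$ | – | 0.176/0.99 | – |
| $\mathbf d_i,\mathbf b_i$ | 0.176/0.96 | – | – |

In the first row the FR and SC scores coincide. In the second and third rows, the missing relevant vector also beats $\mathbf d_i$ in FR score by a multiple of $t$, because it alone removes all of $t(\mathbf a_i+\mathbf b_i)$.

The vectors $\mathbf u_l$, and the unselected $\mathbf d_i$ in finished blocks, have scores $o(t)$. Put $N_i=\mathbf c_i^T\mathbf N$. While at most one block is open, $\|\Pi_S\mathbf x_2\|\ge1$ and
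$$|\mathbf x_2^T\Pi_S\mathbf y|\le\vartheta\sqrt q+q^{-1/2}\sum_i|\vartheta+N_i|+o(\sqrt q)\le3\sqrt q\le0.075\,t.$$

An open block always offers an SC score of at least $\{0.11-o(1)\}t$. By induction, each procedure finishes an open block before it opens another, and it finishes all blocks before it selects anything else. This takes at most $3q$ steps. At that time, $\mathbf d_i$ has been selected exactly when it was the first choice in its block.

The first choice in block $i$ is governed by
$$\Lambda_i=\mathbf d_i^T\mathbf y-\max(\mathbf a_i^T\mathbf y,\mathbf b_i^T\mathbf y)=(\mathbf c_i^T\mathbf d_i)(\vartheta+N_i-\Xi_i).$$
Here $\Xi_i$ is a fixed function of $(\mathbf a_i^T\mathbf N,\mathbf b_i^T\mathbf N)$, and so is independent of $N_i$. If $|\Lambda_i|>q^{-1/2}$, the squares of the two competing scores differ by at least one. By (19), $\mathbf d_i$ is then chosen first if and only if $\Lambda_i>0$. For the remaining blocks, conditioning on $\Xi_i$ gives
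$$\mathrm E\Big\{q^{-1/2}\sum_i|\vartheta+N_i|\,I(|\Lambda_i|\le q^{-1/2})\Big\}=O(1).$$
Hence, when the last block is finished,
$$\mathbf x_2^T\Pi_S\mathbf y=\vartheta\sqrt q+\mathbf z^T\mathbf N+q^{-1/2}\sum_{i:\,\mathbf d_i\text{ unselected}}(\vartheta+N_i)=\sqrt q\,h(\vartheta)+O_p(1), \tag{20}$$
where
$$h(\vartheta)=\vartheta+\mathrm E\{(\vartheta+N_1)I(\vartheta+N_1<\Xi_1)\}.$$
The function $h$ is continuous and does not depend on $n$ or $\Theta$. It satisfies
$$h(0)=-(2\pi)^{-1/2}\,\mathrm Ee^{-\Xi_1^2/2}<0,\qquad h(1)\ge1-\mathrm E|N_1|>0.$$

*Step 4: conclusion.* For (ii), take $\Theta=40$ and let $\vartheta\in(0,1)$ be a zero of $h$. Then $m=2q+2$ and $b^2\ge cm/n$.

After the blocks are finished, both scores of $\mathbf x_2$ are $O_p(1)$ by (20). Those of the unselected $\mathbf d_i$ are at most $2+\sqrt{2\log q}$, and $q^{12}\le p$. Since $K\le p^{1/6}$, more than $K$ of the independent variables $|\mathbf u_l^T\mathbf N|$ exceed $\sqrt{\log p}$. Selecting a vector $\mathbf u_l$ changes no other score. By (18), only such vectors are selected up to step $K$, and the relevant index $2$ is missed.

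For (iii), take $\vartheta=0$ and $\Theta$ large. Then $k^*$ is the step at which the last block is finished. By (3), (18) and (20),
$$s_nF_{j_{k^*+1}}(S_{k^*})\ge s_nG_2(S_{k^*})\ge q\,h(0)^2/4.\qquad∎$$

## 4 Conclusions

Forward selection with the unsmoothed check loss succeeds at signal strength of order $\{(m+\log p)/n\}^{1/2}$, and this order cannot be lowered in general. The price of selecting variables one after another is additive in the model size and $\log p$.

The results have some limits. Assumption B and (5) together imply $n\gtrsim m(m+\log p)$. The lower bound for the term $m$ is proved only in the range stated in Theorem 2(ii). We have not optimized the constants, and we do not know whether the factor $\log m$ is needed when the error density is not Lipschitz.

## Appendix: Proofs of the lemmas

We use three standard inequalities. Each holds with probability at least $1-2e^{-x}$.

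* **Dudley** (Vershynin, 2018, Theorem 8.1.6). If $\|U_s-U_t\|_{\psi_2}\le\sigma\|s-t\|$ on a ball of radius $r$ in $\mathbb R^k$, then $\sup_{s,t}|U_s-U_t|\le C\sigma r\sqrt{k+x}$.
* **Bousquet** (Boucheron et al., 2013, Theorem 12.5). For a separable class of functions bounded by $B$ with variances at most $\sigma^2$, $\sup|\mathbb D_n\phi|\le C(\mathrm E\sup|\mathbb D_n\phi|+\sigma\sqrt{x/n}+Bx/n)$.
* **Bernstein** (Boucheron et al., 2013, Theorem 2.10). If $\mathrm E|V|^k\le k!\,\sigma^2B^{k-2}/2$ for all $k\ge2$, then $|\mathbb D_nV|\le\sigma\sqrt{2x/n}+Bx/n$.

Write $\|V\|_*=(\mathrm E|V|^{9/4})^{4/9}$, and suppose that $\|V\|_{\psi_2}\le C$. Hölder's inequality gives
$$\mathrm E|V|^k\le\|V\|_*^2\,(\mathrm E|V|^{9(k-2)})^{1/9}\le k!\,C^{k-2}\|V\|_*^2.$$
So, with probability at least $1-2e^{-x}$,
$$|\mathbb D_nV|\le C\big(\|V\|_*\sqrt{x/n}+x/n\big). \tag{21}$$
Since $4/9=1/63+3/7$, Hölder's inequality also gives, for any event $\mathcal E$,
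$$\|VI(\mathcal E)\|_*\le C\Pr(\mathcal E)^{3/7}. \tag{22}$$

**Proof of Lemma 1.** The upper bound on $H$ and the bound on $\gamma(S)$ follow from $f\le A$, $|\psi_\tau|\le1$ and Assumption X.

Let $\|\beta-\beta^*\|\le r$. By the Cauchy–Schwarz and Markov inequalities, for large $C$,
$$\mathrm E[(X^Tv)^2I\{|X^T(\beta-\beta^*)|>Cr\}]\le\|v\|^2/(2A).$$
Hence $v^TH(\beta)v\ge\mu(r)\|v\|^2$ with $\mu(r)=\underline f(Cr)/(2A)$.

By convexity, $L(\beta)\ge\mu(1)\|\beta-\beta^*\|/2$ whenever $\beta-\beta^*$ is $K_n$-sparse with norm at least one. Since $L(\beta_S^*)\le L(0)\le\nu A^2/2$, the norms $\|\beta_S^*\|$ are bounded by a constant $r_0\ge A$. Take $\mu=\min\{1,\mu(4r_0)\}$.

The last assertion follows from $\mathrm E\{|X^T\delta|(X^Tv)^2\}\le C\|\delta\|\|v\|^2$. ∎

**Proof of Lemma 2.** (i) On the sphere $\|\delta\|=r$ in $\mathbb R^S$, (8) gives $L_n(\beta_0+\delta)>L_n(\beta_0)$. By convexity, $\hat\delta=\hat\beta_S-\beta_0$ lies inside this sphere. Then (8) gives $\|\hat\delta\|^2\le4\omega^2/\mu$ and $L_n(\hat\beta_S)\ge L_n(\beta_0)-\omega^2$. The upper bound in (8) at $\delta=\hat\delta-ae_j/(2\nu)$ yields
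$$G_j(S)\ge a^2/(4\nu)-(2+4\nu/\mu)\omega^2.$$

(ii) Now $\mu r^2/4-|a|r-\omega^2>0$, so the minimizers over $\mathbb R^{S\cup\{j\}}$ lie within $r$ of $\beta_0$. There (8) gives $L_n\ge L_n(\beta_0)-a^2/\mu-\omega^2$. Finally, $L_n(\hat\beta_S)\le L_n(\beta_0)$. ∎

**Proof of Lemma 3.** *Number of children.* Let $|S|<K_n-m$, $U=\mathcal M\setminus S\ne\emptyset$ and $\delta=\beta_S^*-\beta^*$. By (7), Lemma 1 and $P_Sg(S)=0$,
$$\mu\|\delta\|^2\le g(S)^T\delta\le\gamma(S)|U|^{1/2}\|\delta\|.$$
Hence
$$\gamma(S)\ge\mu\|\delta\|/|U|^{1/2}\ge\mu b. \tag{23}$$
The Cauchy–Schwarz inequality for the nonnegative form in (7) gives $\|P_Jg(S)\|\le\nu\|\delta\|$ for $|J|\le K_n$. If every $j\in J$ defines a child, then (23) implies $|J|\le\{\nu/(\mu\theta)\}^2m$. As $K_n$ exceeds this number, it bounds the number of children.

*Progress in one step.* Passing to a child lowers $L(\beta_S^*)$ by at least $\theta^2\gamma(S)^2/(2\nu)$, as one sees by moving $-g_j(S)/\nu$ along $e_j$.

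Let $\bar\beta$ be obtained from $\beta^*$ by setting some entries to zero, and let it have at most $s$ nonzero entries outside $S$. Strong convexity gives
$$L(\beta_S^*)-L(\bar\beta)\le\gamma(S)\sqrt s\,\|\bar\beta-\beta_S^*\|-\frac\mu2\|\bar\beta-\beta_S^*\|^2\le\frac{s\gamma(S)^2}{2\mu}.$$
So each step multiplies $\{L(\beta_S^*)-L(\bar\beta)\}_+$ by at most $1-\alpha/s$, where $\alpha=\theta^2\mu/\nu$.

*Depth.* Put $\chi=\mu/(8\nu)$ and $M=\lceil\alpha^{-1}\log(1/\chi)\rceil$. Follow any branch from $S$. For $l\ge0$, obtain $\bar\beta_l$ from $\beta^*$ by setting to zero all entries in $U$ except the $2^l-1$ largest in absolute value. Let $t_l=\|\beta^*-\bar\beta_l\|^2$, so that $L(\bar\beta_l)\le\nu t_l/2$.

Group the steps into runs of lengths $M2^l$, $l=1,2,\dots$, and let $E_l$ be the population loss after run $l$. Then
$$E_0\le\nu t_0/2,\qquad E_l\le\chi E_{l-1}+\nu t_l/2.$$
Let $l\ge1$ be the first index with $t_l\le2\chi t_{l-1}$. Then $t_{l-1}>0$, so $|U|\ge2^{l-1}$. Also $t_i\le(2\chi)^{i-l+1}t_{l-1}$ for $i<l$. Therefore
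$$E_l\le\frac\nu2\sum_{i=0}^l\chi^{l-i}t_i\le2\nu\chi t_{l-1}=\frac{\mu t_{l-1}}4.$$

A model with fewer than $2^{l-1}$ members of $U$ has loss at least $\mu t_{l-1}/2$. So the branch collects at least $2^{l-1}$ members of $U$ within $M2^{l+1}$ steps. This is also true if the branch ends sooner, since it has then collected all of $U$.

Repeating the argument from the root shows that every branch ends within $4M(m-1)$ steps. Only models of size at most $4Mm$ occur in the argument, so Lemma 1 applies throughout. Finally, $|\mathcal T|\le(Cm)^{4Mm}$. ∎

**Remark.** Take $S=\mathcal M\setminus\{j\}$ with $|\beta_j^*|=b$. Then $\gamma(S)^2/(2\nu)\le L(\beta_S^*)\le\nu b^2/2$. With (23), this gives the relation $\kappa\asymp b$ used in the Introduction.

**Proof of Lemma 4.** (i) The check function is 1-Lipschitz. Under X this gives $\|Z(\beta)-Z(\beta')\|_{\psi_2}\le C\|\beta-\beta'\|/\sqrt n$ on $\beta_0+\mathbb R^T$, and Dudley's inequality applies.

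Under HL(1), symmetrization and contraction bound the mean of the supremum by $Cr\sqrt{|T|/n}$. The loss differences are bounded by $A|T|^{1/2}r$ and have variances at most $Ar^2$. Bousquet's inequality gives the bound $Cr(\sqrt{x/n}+|T|^{1/2}x/n)$.

(ii) Use these bounds with radius $2^l\sqrt{x/n}$ and level $(l+1)x$, for $l=0,1,\dots$. The supremum over the $l$th ball is at most
$$C(l+1)2^l\,x/n\le(\mu4^{l-2}+C)\,x/n.$$
For a given $\delta$, take the smallest ball that contains it. The failure probabilities sum to at most $Ce^{-x}$.

(iii) For a unit vector $v\in\mathbb R^T$, $\|v^T\zeta(\beta_0)\|_{\psi_2}\le C/\sqrt n$. A $1/2$-net of the unit sphere gives the first assertion.

By E(2), the quadratic Taylor expansion of $L$ has error at most $Cr^3$. It remains to bound
$$Z(\beta_0+\delta)-Z(\beta_0)-\zeta(\beta_0)^T\delta=\mathbb D_nR_\delta.$$
Here $R_\delta$ is the integral in (15) with $u=Y-X^T\beta_0$ and $v=X^T\delta$. We have $|R_\delta|\le|X^T\delta|\,I(|u|\le|X^T\delta|)$, and the event in the indicator has probability at most $Cr$. By (22), $\|R_\delta/r\|_*\le Cr^{3/7}$.

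Take an $r^2$-net of the ball with at most $(3/r)^{|T|}$ points, and put $x'=x\log(3e/r)$. At each net point, apply (21) to $R_\delta/r$ and apply (i) with radius $r^2$, both at level $x'$. With probability at least $1-Ce^{-x}$,
$$\sup_\delta|\mathbb D_nR_\delta|\le Cr\big(r^{3/7}\sqrt{x'/n}+x'/n\big)+Cr^2\sqrt{x'/n}.$$
This is at most $Cr^{12/5}$, because $x'/n\le r^2\log(3e/r)$ and $3/7>2/5$. ∎

**Proof of Lemma 5.** We first give a counting argument. Consider a family of sets $T$ with $|T|\le K+1$ and vectors $v_T\in\mathbb R^T$ with $\|v_T\|\le r_1$, where $r_1\ge1$ is a constant. Suppose that a map $\Phi:\mathbb R^p\to\mathbb R^p$, *not depending on $T$*, satisfies
$$\|P_T\Phi(v)-v_T\|\le(1-\mu/\nu)\|v-v_T\|,\qquad\max_{|J|\le K_n}\|P_J\Phi(v)\|\le C \tag{24}$$
for all $v\in\mathbb R^T$ with $\|v-v_T\|\le r_1$.

Let $N=\lceil C_4K/\eta^2\rceil\le K_n$. Let $J(v)$ index the $N$ largest entries of $\Phi(v)$ in absolute value, with ties broken by index. Define
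$$v^0=0,\qquad v^{s+1}=P_{T\cap J(v^s)}\Phi(v^s).$$
By (24), the entries of $\Phi(v^s)$ outside $J(v^s)$ are at most $C/\sqrt N$ in absolute value. For large $C_4$, it follows that
$$\|v^{s+1}-P_T\Phi(v^s)\|\le C\sqrt{(K+1)/N}\le\mu\eta/\nu.$$
By induction, $\|v^s-v_T\|\le\min\{r_1,(1-\mu/\nu)^sr_1+\eta\}$. After $O\{\log(1/\eta)\}$ steps the error is at most $2\eta$.

Given $v^s$, the next iterate is determined by a subset of $J(v^s)$ with at most $K+1$ elements. There are at most $\{eN/(K+1)\}^{K+1}$ such subsets. As $T$ varies, the last iterate therefore takes at most $\exp\{CK\log^2(1/\eta)\}$ values. Grouping the sets by this value gives classes in which $v_T$ varies by at most $4\eta$.

Apply this first with $T=S$, $v_T=\beta_S^*$, $r_1=r_0$ and $\Phi(v)=v-\nabla L(v)/\nu$. Condition (24) follows from (7) and Lemma 1.

In each resulting class, fix a member $S'$ and put $\bar H=H(\beta_{S'}^*)$. For $S$ in the class and $T=S\cup\{j\}$, let $v_T\in\mathbb R^T$ solve $P_T\bar Hv_T=e_j$. By Lemma 1, $\|w_{Sj}-v_T\|\le C\eta$. Condition (24) holds with $r_1=1/\mu$ and $\Phi(v)=v-(\bar Hv-e_j)/\nu$. A second application of the counting argument splits each class as required. ∎

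**Proof of Lemma 6.** Put $\lambda^2=(m+\log p)/n\le1/m$. Fix $j$ and let
$$\phi_S=(X^Tw_{Sj})\,\psi_\tau(Y-X^T\beta_S^*).$$
Then $w_{Sj}^T\zeta(\beta_S^*)=-\mathbb D_n\phi_S$ and $\|\phi_S\|_{\psi_2}\le C$. The values of $\psi_\tau$ for $S$ and $S'$ differ with probability at most $C\|\beta_S^*-\beta_{S'}^*\|$. By (22),
$$\|\phi_S-\phi_{S'}\|_*\le C\|w_{Sj}-w_{S'j}\|+C\|\beta_S^*-\beta_{S'}^*\|^{3/7}. \tag{25}$$

Let $l_0\ge1$ be the least integer with $2^{l_0}\ge\log^{3/2}(em)$. For $1\le l\le l_0$, apply Lemma 5 with $\eta=2^{-l}$ and $K=Cm$. This is allowed by the condition on $K_n$. Choose a representative in $\mathcal T$ for each class that meets $\mathcal T$, and let $\pi_lS$ represent the class of $S$. With $\phi_{\pi_0S}=0$,
$$\phi_S=\sum_{l=1}^{l_0}(\phi_{\pi_lS}-\phi_{\pi_{l-1}S})+(\phi_S-\phi_{\pi_{l_0}S}).$$

The $l$th difference ranges over at most $\exp(Cml^2)$ functions, and by (25) its $\|\cdot\|_*$ norm is at most $C2^{-3l/7}$. Apply (21) to these functions with $x=C(ml^2+\log p)$.

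The last difference ranges over at most $|\mathcal T|$ functions, and its norm is at most $C2^{-3l_0/7}\le C\log^{-1/2}(em)$. Apply (21) to these with $x=C\{m\log(em)+\log p\}$.

With probability at least $1-C/p^2$, we obtain
$$\max_{S\in\mathcal T}|\mathbb D_n\phi_S|\le C\sum_{l=1}^{l_0}\big(2^{-3l/7}l\lambda+l^2\lambda^2\big)+C\lambda+C\lambda^2\log(em)\le C\lambda.$$
The last step uses $\lambda\le m^{-1/2}$. A union bound over $j$ finishes the proof. ∎
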